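# Super Arm Overlap Determines the Minimax Regret of Oracle-Free Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits in which the reward of a set of $K$ arms is an unknown monotone Lipschitz function of the arms' mean rewards. Atalar and Joe-Wong (2024) state that this function can be learned along with the base arms at regret $\widetilde O(\widetilde d\sqrt T)$. We determine the cost of learning it, up to a factor $\log^2T$, for every fixed family of feasible super arms. The rate depends on the family through one integer: the largest number $s$ of arms shared by two competing super arms. When the vector of mean rewards has bounded density, the minimax regret is
$$\widetilde\Theta\Big(T^{\max\{\frac{s+1}{s+2},\,\frac{K+1}{K+3}\}}\Big).$$
We also find the dependence on the density bound, which raises the rate to $T^{(K+1)/(K+2)}$ for unrestricted contexts. The matching algorithm uses *coarser* bins to resolve the smallest reward gaps. As a consequence, for $K\ge3$, no algorithm attains $\widetilde O(\widetilde d\sqrt T)$ under the assumptions of Atalar and Joe-Wong.

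## 1 Introduction

A recommender that displays $K$ items must learn how good each item is and how item qualities combine into the value of the display. Most contextual combinatorial bandit algorithms leave the second task to an optimization oracle. The NeUClust algorithm of Atalar and Joe-Wong (2024) instead learns the super arm reward, which is assumed monotone and Lipschitz, and draws each super arm from one cluster. Its stated regret has the same order in $T$ as that of oracle-based methods. We ask what regret is attainable without the oracle.

**Limits of existing rates.** Treating the super arm reward as a Lipschitz function of $K$ variables suggests regret $T^{(K+1)/(K+2)}$. Monotonicity does not improve this exponent when all actions depend on the same variables (Dey et al. 2026). Two super arms, however, share only some of their base arms.

**Challenges in finding the rate.** Suppose we raise the means of the arms that belong only to one super arm and lower those that belong only to the other. The reward difference then moves in one direction, so it crosses any threshold at most once. A coarse grid in these coordinates therefore misleads the agent only on a thin set of contexts. The shared coordinates have no such protection. Nor does a standard margin condition hold, since the difference may be tiny everywhere. The optimal resolution turns out to depend on the coordinate, the pair being compared, and the size of the gap.

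### 1.1 Related Work

With an **oracle**, square-root regret is known for linear base rewards (Qin, Chen, and Zhu 2014), and $\widetilde O(\widetilde d\sqrt T)$ for neural ones (Hwang, Chai, and Oh 2023). Qin and Zhang (2026) obtain minimax rates for additive rewards with general function classes. Krishnamurthy, Agarwal, and Dudík (2016) learn an unknown super arm reward that is linear.

For **monotone contextual bandits**, Chatterjee and Sen (2021) obtain the rate $T^{2/3}$ in one dimension. The closest work is Dey et al. (2026), which proves the rate $T^{(r+1)/(r+2)}$ when all actions share $r$ coordinates. Their lower bound places bumps on an increasing baseline, and our term $T^{(s+1)/(s+2)}$ adapts that idea. Their result does not cover partially shared coordinates.

**Binning** for nonparametric bandits is analyzed by Rigollet and Zeevi (2010). The per-round rate $T^{-2/(K+3)}$ appears in classification under an assumed margin condition (Audibert and Tsybakov 2007), whereas we assume none. Our elimination within a round follows the staged design of Auer (2002). Our density condition is the one used in smoothed online learning (Haghtalab, Roughgarden, and Shetty 2021).

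### 1.2 Our Contributions

- We prove a **lower bound for every feasible family** with competing super arms, in terms of their overlap and the context density (Theorem 2). It holds even if the base arm means are known.
- We give an **algorithm that matches it** up to $\log^2T$ (Theorem 1). Learning the base arms adds only the cost that appears in oracle-based analyses.
- We show that the **guarantee stated for NeUClust is unattainable** by any algorithm (Theorem 3).

## 2 Problem Formulation

We write $[N]=\{1,\dots,N\}$, $\mathbf 1_S$ for the indicator vector of $S$, and $\operatorname{vol}$ for Lebesgue measure. The vector $\mathbf h_S^\downarrow$ lists $(h_i)_{i\in S}$ in decreasing order. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide factors depending only on $N$ and $K$.

### 2.1 Contextual Combinatorial Bandit Setting

The agent knows a family $\mathcal S$ of $K$-subsets of $[N]$ and a horizon $T\ge2$. In round $t$ it sees contexts $\mathbf x_{t,i}$, whose mean rewards form the vector $\mathbf h_t=(h(\mathbf x_{t,i}))_{i\in[N]}\in[0,1]^N$. It plays $S_t\in\mathcal S$ and observes noisy values of $h_{t,i}$ for $i\in S_t$. It also observes a stochastic reward $R_t\in[0,1]$, whose mean given the contexts, the past and $S_t$ is $u(S_t,\mathbf h_t)$.

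The contexts are drawn before play and may be dependent across rounds.

**Assumption 1** (Bounded density). For a known $\kappa\in[1,\infty]$, each $\mathbf h_t$ has density at most $\kappa$. The value $\kappa=\infty$ means no restriction.

### 2.2 Base Arm Reward Function

**Assumption 2** (Confidence bounds). Before choosing $S_t$, the agent can compute $v_{t,i}\in[0,1]$ and $w_{t,i}\ge0$ such that, with probability at least $1-1/T$,
$$v_{t,i}-w_{t,i}\le h_{t,i}\le v_{t,i}\quad\text{for all }t,i.$$

Let $w_t(S)=\sum_{i\in S}w_{t,i}$ and $G=\mathbb E\sum_t w_t(S_t)$. If $h$ is known, we can take $G=0$. Oracle-based analyses control this same sum. It is $\widetilde O(d\sqrt T)$ for $d$-dimensional linear $h$ (Qin, Chen, and Zhu 2014), and $\widetilde O(\widetilde d\sqrt T)$ under the conditions of Hwang, Chai, and Oh (2023).

### 2.3 Super Arm Reward Function

**Assumption 3** (Monotonicity and Lipschitz continuity). Each $u(S,\cdot):[0,1]^N\to[0,1]$ is non-decreasing in every coordinate, and
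$$|u(S,\mathbf h)-u(S,\mathbf h')|\le\sum_{i\in S}|h_i-h_i'|.$$

We extend $u$ to $\mathbb R^N$ by clipping coordinates to $[0,1]$, and consider two classes of rewards.

- The **general class** contains all such $u$. This is the class of Atalar and Joe-Wong, after normalization.
- The **symmetric class** contains those of the form $u(S,\mathbf h)=\phi(\mathbf h_S^\downarrow)$, with $\phi$ non-decreasing and 1-Lipschitz in $\ell_1$.

Given a ranking of the arms, $S'$ *dominates* $S$ if, for every $l$, the $l$-th best arm of $S'$ ranks at least as high as the $l$-th best arm of $S$.

In the symmetric class, the *candidate set* $\mathcal C(\mathbf v)$ consists of the members of $\mathcal S$ that no other member dominates when arms are ranked by $\mathbf v$, with ties broken by index. In the general class, $\mathcal C(\mathbf v)=\mathcal S$. In both cases $\mathcal C(\mathbf v)$ contains a maximizer of $u(\cdot,\mathbf v)$.

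**Definition 1** (Overlap). Distinct super arms $A,B$ are *rivals* if both belong to $\mathcal C(\mathbf v)$ for some $\mathbf v$. The *overlap* $s$ is the maximum of $|A\cap B|$ over rivals. We put $q=K-s\ge1$.

If there are no rivals, the unique candidate serves as an oracle, and playing it gives regret at most $G+1$. In the symmetric class this happens exactly when $\mathcal S$ is the set of bases of a matroid (Gale 1968). From now on we assume that rivals exist.

### 2.4 Regret Formulation

The *gap* of $S$ at $\mathbf h$ is $\max_{S'\in\mathcal S}u(S',\mathbf h)-u(S,\mathbf h)$. The regret $\mathcal R(T)$ is the expected sum of the gaps of $S_t$ at $\mathbf h_t$. Define
$$\bar\kappa=\min\{\kappa,T^{\frac1{K+2}}\},\qquad a=(\bar\kappa T)^{-\frac1{K+3}},\qquad b=(\bar\kappa^q/T)^{\frac1{s+2}}.$$
The rate we will establish is
$$\Psi=\max\{\bar\kappa Ta^2,\,Tb\}=\max\Big\{(\bar\kappa T)^{\frac{K+1}{K+3}},\ \bar\kappa^{\frac{K-s}{s+2}}\,T^{\frac{s+1}{s+2}}\Big\}.$$

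With $\tau=T/\bar\kappa^{K+2}\ge1$, we have $a=\tau^{-1/(K+3)}/\bar\kappa$ and $b=\tau^{-1/(s+2)}/\bar\kappa$. Hence
$$T^{-1/2}\le b\le a\le1/\bar\kappa,\qquad\text{and } b<a \text{ implies }\bar\kappa=\kappa.\tag{1}$$

## 3 Proposed OvElim Algorithm

Overlap Elimination (OvElim) compares candidates at the accuracy *levels* $\epsilon\in\{1,\frac12,\frac14,\dots\}\cap[b,1]$. Put $c=2K+4$ and
$$\delta_\epsilon=\max\big\{\epsilon,\ (\bar\kappa T\epsilon^{s+2})^{-1/(q+1)}\big\}\le1.$$

**OvElim description.** For each level $\epsilon$ and ordered pair of rivals $(A,B)$, partition $[0,1]^A$ into boxes. Coordinates in $A\cap B$ are cut into $\lceil1/\epsilon\rceil$ equal intervals, and coordinates in $A\setminus B$ into $\lceil1/\delta_\epsilon\rceil$ equal intervals. Each box is a *bin* that stores rewards of $A$. Since $\delta_\epsilon\ge\epsilon$, the number of bins at level $\epsilon$ is
$$Z_\epsilon\le|\mathcal S|^2\,2^K\epsilon^{-s}\delta_\epsilon^{-q}.\tag{2}$$
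Let $Z=\sum_\epsilon Z_\epsilon$. A bin is *full* once it holds $n_\epsilon=\lceil\epsilon^{-2}\log(2ZT)\rceil$ rewards. In round $t$, the *current bin* of $(A,B)$ is the one containing $(v_{t,i})_{i\in A}$.

> **Algorithm 1: OvElim, round $t$**
>
> Set $\mathcal A=\mathcal C(\mathbf v_t)$. For each level $\epsilon$, in decreasing order:
>
> 1. If some $A\in\mathcal A$ has $w_t(A)>\epsilon$, play $A$ and end the round.
> 2. If for some distinct $A,B\in\mathcal A$ the current bin of $(A,B)$ is not full, play $A$, store $R_t$ in that bin, and end the round.
> 3. Let $\hat u_{A,B}$ be the average in the current bin of $(A,B)$. Simultaneously remove every $A$ for which some other $B\in\mathcal A$ has $\hat u_{B,A}-\hat u_{A,B}>3c\epsilon$, unless this would empty $\mathcal A$.
>
> After the last level, play any member of $\mathcal A$.

**Coarser bins for smaller gaps.** For $\epsilon\ge a$ we have $\delta_\epsilon=\epsilon$. Below $a$, the width $\delta_\epsilon$ grows as $\epsilon$ shrinks. A wrong decision at a late level costs little, because the survivors are already nearly optimal. OvElim therefore accepts more such errors in return for fewer bins to fill.

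## 4 Regret Analysis

All proofs are in the Appendix. For rivals $(A,B)$, write
$$D(\mathbf h)=u(B,\mathbf h)-u(A,\mathbf h),\qquad \mathbf e=\mathbf 1_{B\setminus A}-\mathbf 1_{A\setminus B}.$$
By Assumption 3, $D$ is non-decreasing in the direction $\mathbf e$.

**Lemma 1** (Comparison of two bins). With probability at least $1-2/T$, the bounds of Assumption 2 hold and, at every execution of Step 3, all distinct $A,B\in\mathcal A$ satisfy
$$D(\mathbf h_t-\delta_\epsilon\mathbf e)-c\epsilon\le\hat u_{B,A}-\hat u_{A,B}\le D(\mathbf h_t+\delta_\epsilon\mathbf e)+c\epsilon.$$

For $\epsilon<a$, let $U_\epsilon$ be the set of $\mathbf h\in[0,1]^N$ such that, for some rivals $(A,B)$ and some $z\in\{\epsilon,4c\epsilon\}$,
$$D(\mathbf h-\delta_\epsilon\mathbf e)\le z<D(\mathbf h+\delta_\epsilon\mathbf e).$$
For $\epsilon\ge a$, let $U_\epsilon=\emptyset$. These sets do not depend on the observed data.

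**Lemma 2** (Misleading contexts are rare). For $\epsilon<a$, we have $\Pr(\mathbf h_t\in U_\epsilon)\le8K|\mathcal S|^2\kappa\delta_\epsilon$.

**Lemma 3** (One level of elimination). Let $S_t^\circ\in\mathcal C(\mathbf v_t)$ maximize $u(\cdot,\mathbf v_t)$. On the event of Lemma 1, suppose Step 3 is reached at level $\epsilon$ with $S_t^\circ\in\mathcal A$ and $\mathbf h_t\notin U_\epsilon$. Then $S_t^\circ$ survives, and every survivor has gap at most $6c\epsilon$.

**Theorem 1** (Upper bound). Under Assumptions 1–3, in either class, OvElim satisfies
$$\mathcal R(T)\le12c\,G+O(\Psi\log^2T).$$

For the lower bound we hide one sign in each cell of a grid. The grid has $m_1$ intervals per shared coordinate and $m_2$ per unshared coordinate.

**Lemma 4** (Hard reward functions). Let $m_1\ge m_2\ge1$ be integers, and put $M=m_1^sm_2^q$, $g=1/(N+1)$ and $\eta=g/(8Km_1)$. In either class there are reward functions $u_\omega$ for $\omega\in\{\pm1\}^M$, a super arm $A$, and sets $Y_k\subseteq V_k\subseteq[0,1]^N$ for $k\in[M]$, with the following properties.

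1. Flipping $\omega_k$ changes $u_\omega(S,\mathbf h)$ only if $\mathbf h\in V_k$. When it does, both values lie in $[g/8,g/4]$ and differ by at most $\eta$.
2. Let $\mathbf h\in Y_k$. If $\omega_k=1$, every $S\ne A$ has gap at least $\eta/8$. If $\omega_k=-1$, then $A$ has gap at least $\eta/8$.
3. We have $\operatorname{vol}(V_k)\le1/(2M)$ and $\operatorname{vol}(Y_k)=c_0/(Mm_2)$, where $c_0=(g/2)^N2^{-K}/(4q)$. Moreover, $Y_k\cap V_{k'}=\emptyset$ for $k\ne k'$.

**Lemma 5** (Cost of the unknown signs). Let the $\mathbf h_t$ be i.i.d. with law $\mu$ and revealed to the agent. Let the base arm rewards be noiseless and $R_t$ Bernoulli. If $T\mu(V_k)\le m_1^2$ for all $k$, then every algorithm has, for some $\omega$,
$$\mathcal R(T)\ge\frac{\eta T}{32}\sum_k\mu(Y_k).$$

**Theorem 2** (Lower bound). In either class, the following hold even if the contexts are i.i.d. and the agent knows their law and $h$.

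(a) For every $\kappa\in[2,\infty]$, every algorithm has $\mathcal R(T)=\Omega(\Psi)$ on some instance.

(b) If $\mathbf h_t$ is uniform on $[0,1]^N$, every algorithm has $\mathcal R(T)=\Omega\big(T^{\max\{\frac{s+1}{s+2},\frac K{K+2}\}}\big)$ on some instance.

**Dependence on $s$ and $\kappa$.** For $\kappa\ge2$ and known $h$, the minimax regret is $\Psi$ up to $O(\log^2T)$, uniformly in $\kappa$. Since $\Psi\ge\sqrt T$, it remains $\widetilde\Theta(\Psi)$ whenever $G=\widetilde O(\sqrt T)$. The term $Tb$ is the maximum when $2s\ge K-1$. In that case part (b) shows that independent uniform means already force the worst-case exponent for fixed $\kappa$.

The bound stated for NeUClust involves the effective dimension $\widetilde d$ of the neural tangent kernel matrix $\mathbf H$, recalled in Appendix A.1. Since $\widetilde d$ can grow with $T$, a comparison requires hard instances on which it is small.

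**Theorem 3** (Neural setting). Fix $N>K\ge3$, a depth $L\ge2$ and a regularizer $\lambda_1>0$, and let $\mathcal S$ contain all $K$-subsets. For every $T$ and every algorithm, there is an instance with $\mathcal R(T)=\Omega(T^{(K+1)/(K+2)})$ on which, almost surely, Assumptions 1–6 of Atalar and Joe-Wong hold with a single cluster, and
$$\mathbf H\succ0,\qquad \bar{\mathbf h}^\top\mathbf H^{-1}\bar{\mathbf h}\le2^{L-1},\qquad\widetilde d=O(LT^{1/(K+2)}).$$
Here $\bar{\mathbf h}$ lists all $TN$ base arm means.

For fixed $L$, the regret thus exceeds $\widetilde d\sqrt T$ by a factor $\Omega(T^{(K-2)/(2K+4)})$. Their Theorem 1 therefore fails as stated, and changing the algorithm cannot repair it. The proof of their Lemma 3 bounds the norm of the played contexts by a multiple of a clustering error that is later taken to vanish. This cannot hold for unit-norm contexts.

## 5 Examples

The table gives the minimax exponent of $T$.

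| Class and family | $s$ | Fixed $\kappa\in[2,\infty)$ | $\kappa=\infty$ |
|---|---|---|---|
| General, all $K$-subsets, $N>K$ | $K-1$ | $\frac K{K+1}$ | $\frac{K+1}{K+2}$ |
| Symmetric, perfect matchings, $K\ge3$ | $K-2$ | $\frac{K-1}K$ | $\frac{K+1}{K+2}$ |
| Symmetric, $K\ge2$ arms from one of several clusters | $0$ | $\frac{K+1}{K+3}$ | $\frac{K+1}{K+2}$ |

**Clusters.** Suppose a super arm takes $j$ arms from a common pool and $K-j\ge2$ arms from one cluster. The pool and the clusters are disjoint, and there are at least two clusters of size at least $K-j$.

A candidate must take the best arms of the pool and of its cluster, so rivals share exactly $j$ arms. To see that rivals exist, rank $j$ pool arms first, then one arm of cluster 1, then $K-j$ arms of cluster 2. The best super arms of both clusters are then undominated. Thus every $s\in\{0,\dots,K-2\}$ occurs, and $j=0$ is the restriction used by NeUClust.

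**Matchings.** Let the arms be the edges of a complete bipartite graph with $K$ vertices on each side. Distinct perfect matchings share at most $K-2$ edges. Rank $K-2$ disjoint edges first, and let $\{e_1,e_4\}$ and $\{e_2,e_3\}$ be their two completions. Ranking $e_1,e_2,e_3,e_4$ next, in this order, leaves both matchings undominated.

## 6 Conclusion

The cost of removing the optimization oracle is governed by how much competing super arms overlap and how concentrated the contexts are. Our results are statistical and concern a fixed family: the constants depend on $N$ and $K$, and OvElim enumerates the candidates. We leave open the logarithmic factors. For exactly uniform means with $2s<K-1$, we have only placed the exponent between $K/(K+2)$ and $(K+1)/(K+3)$.

## Appendix A: Proofs

**Proof of Lemma 1.** Whether $R_t$ enters a given bin is decided before $R_t$ is seen. By the martingale Hoeffding inequality, the probability that the bin fills and its average noise exceeds $\epsilon$ in absolute value is at most $2e^{-2n_\epsilon\epsilon^2}\le1/(ZT)$. Hence, with probability at least $1-2/T$, this happens for no bin and the bounds of Assumption 2 hold. We work on this event.

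Let $t'$ be a round stored in the current bin of $(A,B)$. Step 1 did not end round $t$ or round $t'$ at level $\epsilon$. So in both rounds $\sum_{i\in A}|v_i-h_i|\le\epsilon$.

The vectors $\mathbf v_t$ and $\mathbf v_{t'}$ differ by at most $\epsilon$ in each coordinate of $A\cap B$, and by at most $\delta_\epsilon$ in each coordinate of $A\setminus B$. Using Lipschitz continuity for the errors of size $\epsilon$ and monotonicity for the rest,
$$u(A,\mathbf h_t-\delta_\epsilon\mathbf 1_{A\setminus B})-(s+2)\epsilon\le u(A,\mathbf h_{t'})\le u(A,\mathbf h_t+\delta_\epsilon\mathbf 1_{A\setminus B})+(s+2)\epsilon.$$

Averaging over $t'$ and adding the noise gives the same bounds for $\hat u_{A,B}$, with $s+3\le c/2$ in place of $s+2$. Subtract them from the corresponding bounds for $\hat u_{B,A}$. The claim follows because $u(S,\cdot)$ depends only on the coordinates in $S$. ∎

**Proof of Lemma 2.** Fix $(A,B)$ and $z$. Write $\delta=\delta_\epsilon$, $X=[0,1]^N$ and $I(\mathbf h)=1\{D(\mathbf h)>z\}$. Since $D$ is non-decreasing along $\mathbf e$, the corresponding part of $U_\epsilon$ has indicator $I(\mathbf h+\delta\mathbf e)-I(\mathbf h-\delta\mathbf e)$. Its volume is
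$$\int_{X+\delta\mathbf e}I-\int_{X-\delta\mathbf e}I\le\operatorname{vol}\big((X+\delta\mathbf e)\setminus(X-\delta\mathbf e)\big)\le2\delta\|\mathbf e\|_1\le4K\delta.$$
Sum over the pairs and the two thresholds, and apply Assumption 1. ∎

**Proof of Lemma 3.** Since $\mathbf h_t\le\mathbf v_t$ and $w_t(S_t^\circ)\le\epsilon$,
$$\max_S u(S,\mathbf h_t)\le u(S_t^\circ,\mathbf v_t)\le u(S_t^\circ,\mathbf h_t)+\epsilon.\tag{3}$$
For all rivals and $z\in\{\epsilon,4c\epsilon\}$, we have
$$D(\mathbf h_t-\delta_\epsilon\mathbf e)\le z\quad\Longrightarrow\quad D(\mathbf h_t+\delta_\epsilon\mathbf e)\le z+4K\epsilon.\tag{4}$$
For $\epsilon\ge a$ this is Lipschitz continuity, as $\delta_\epsilon=\epsilon$. For $\epsilon<a$ it follows from $\mathbf h_t\notin U_\epsilon$.

Take $A=S_t^\circ$ and any other $B\in\mathcal A$. By (3), $D(\mathbf h_t-\delta_\epsilon\mathbf e)\le D(\mathbf h_t)\le\epsilon$. By (4) and Lemma 1,
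$$\hat u_{B,A}-\hat u_{A,B}\le(1+4K+c)\epsilon\le3c\epsilon.$$
Thus $S_t^\circ$ survives, and the removals of Step 3 are carried out.

Now take $B=S_t^\circ$ and any other survivor $A$. Lemma 1 gives $D(\mathbf h_t-\delta_\epsilon\mathbf e)\le4c\epsilon$. By (4) and monotonicity, $D(\mathbf h_t)\le(4c+4K)\epsilon$. By (3), the gap of $A$ is at most $(4c+4K+1)\epsilon\le6c\epsilon$. ∎

**Proof of Theorem 1.** Failure of the event of Lemma 1 contributes at most 2 to the regret, so we work on that event.

In round $t$, let $\epsilon$ be the first level at which either the round ends or $\mathbf h_t\in U_\epsilon$. Lemma 3 applies inductively at all earlier levels, and $\mathcal A$ only shrinks. Hence the gap of $S_t$ is at most $12c\epsilon$, which is also true trivially if $\epsilon=1$. If there is no such level, the gap is at most $12cb$, because the last level is below $2b$.

A round that ends at Step 1 of level $\epsilon$ has $\epsilon<w_t(S_t)$. At most $Z_\epsilon n_\epsilon$ rounds end at Step 2 of that level. Therefore
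$$\mathcal R(T)\le2+12c\Big[G+Tb+\sum_\epsilon\underbrace{\epsilon\Big(Z_\epsilon n_\epsilon+\sum_t\Pr(\mathbf h_t\in U_\epsilon)\Big)}_{E_\epsilon}\Big].$$
By (1) and (2), there are $O(\log T)$ levels and $n_\epsilon=O(\epsilon^{-2}\log T)$. It remains to show that $E_\epsilon=O(\Psi\log T)$.

If $\epsilon\ge a$, then $E_\epsilon=O(\epsilon^{-K-1}\log T)$, and $\epsilon^{-K-1}\le a^{-K-1}=\bar\kappa Ta^2\le\Psi$.

If $b\le\epsilon<a$, then $\kappa=\bar\kappa$ by (1), and the definition of $\delta_\epsilon$ gives $\epsilon^{-s-1}\delta_\epsilon^{-q}=\kappa T\epsilon\delta_\epsilon$. By (2) and Lemma 2, $E_\epsilon=O(\kappa T\epsilon\delta_\epsilon\log T)$. On $[b,a]$, the quantity $\kappa T\epsilon\delta_\epsilon$ is a constant times a power of $\epsilon$. It equals $Tb$ at $b$ and $\kappa Ta^2$ at $a$, so it is at most $\Psi$. ∎

**Proof of Lemma 4.** Choose rivals $A,B$ with $|A\cap B|=s$, and an arm $j\in B\setminus A$. In the symmetric class, fix a ranking under which both are undominated. In the general class, fix any ranking. Assign the values $g,2g,\dots,Ng$ to the arms from worst to best, and call the value of arm $i$ $\beta_i$. Put
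$$Q=\prod_{i\in[N]}[\beta_i,\beta_i+g/2].$$
Every $\mathbf h\in Q$ induces the fixed ranking.

*The grid.* Define $z_i$ by clipping $2(h_i-\beta_i)/g$ to $[0,1]$ and then multiplying by $m_1$ if $i\in A\cap B$, and by $m_2$ otherwise. The vector $(z_i)_{i\in A}$ ranges over a box made of $M$ unit cells. Let $k$ denote the cell containing it, and let $\psi=\min_{i\in A}\operatorname{dist}(z_i,\mathbb Z)\le1/2$. Set
$$f_A=\frac g8+\eta\Big(\sum_{i\in A}z_i+\omega_k\psi\Big),\qquad f_B=\frac g8+\eta\Big(\sum_{i\in A\cap B}z_i+qz_j\Big).$$

The term $\omega_k\psi$ vanishes on cell boundaries, so it is well defined and 1-Lipschitz in each $z_i$. Hence $f_A$ and $f_B$ are non-decreasing. Evaluating at the extreme corners shows that they take values in $[g/8,g/4]$. Their Lipschitz constant in each $h_i$ is at most $\max\{2,q\}\,\eta\cdot2m_1/g\le1/2$.

*The reward functions.* In the general class, define
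$$u_\omega(A,\mathbf h)=f_A,\qquad u_\omega(B,\mathbf h)=f_B,\qquad u_\omega(S,\mathbf h)=0\ \text{ for other }S.\tag{5}$$
In the symmetric class, regard $f_A$ and $f_B$ as functions on $[0,1]^K$ by listing the arms of $A$, respectively $B$, from best to worst. Define
$$\phi_\omega(\mathbf p)=\max\Big\{0,\ \max_{E\in\{A,B\}}\Big[f_E(\mathbf p)-\tfrac12\max_{l\in[K]}\big((\boldsymbol\beta_E^\downarrow)_l-p_l\big)_+\Big]\Big\}.$$
This function is non-decreasing and 1-Lipschitz in $\ell_1$.

Let $\mathbf h\in Q$ and $\mathbf p=\mathbf h_S^\downarrow$. If $S=E$, the penalty subtracted from $f_E$ is zero. If $S\ne E$, then $S$ does not dominate $E$, so $p_l\le(\boldsymbol\beta_E^\downarrow)_l-g/2$ for some $l$. The penalty is then at least $g/4\ge f_E$. Thus (5) holds on $Q$ in the symmetric class too.

*Property 1.* Let $O_k\subset[0,1]^K$ be the open box of arguments of $f_A$ that map to the interior of cell $k$. Let $V_k$ be the set of $\mathbf h$ for which some $K$ distinct coordinates, in some order, form a point of $O_k$.

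Flipping $\omega_k$ changes $f_A$ only on $O_k$, and by $2\eta\psi\le\eta$. On $O_k$ the penalty for $A$ vanishes, so $\phi_\omega\in[g/8,g/4]$ there. This proves Property 1 in both classes.

*Property 2.* Let $Y_k$ be the set of $\mathbf h\in Q$ in cell $k$ with
$$\psi\ge\frac14,\qquad\Big|\sum_{i\in A\setminus B}z_i-qz_j\Big|\le\frac18.$$
On $Y_k$ we have $\omega_k(f_A-f_B)\ge\eta/8$. By (5), every super arm other than $A$ and $B$ has gap at least $g/8\ge\eta/8$.

*Property 3.* A union bound gives $\operatorname{vol}(V_k)\le N^K(g/2)^K/M\le1/(2M)$.

For $\mathbf h$ uniform on $Q$, the probability of lying in cell $k$ with $\psi\ge1/4$ is $2^{-K}/M$. On this event $\sum_{i\in A\setminus B}z_i\in[\frac14,qm_2-\frac14]$, while $qz_j$ is independent and uniform on $[0,qm_2]$. The remaining condition therefore has probability $1/(4qm_2)$. Multiplying by $\operatorname{vol}(Q)=(g/2)^N$ gives the volume of $Y_k$.

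Finally, the intervals defining $Q$ are disjoint. So a point of $Q$ lies in $V_k$ exactly when its $A$-coordinates lie in $O_k$. This gives $Y_k\subseteq V_k$ and $Y_k\cap V_{k'}=\emptyset$ for $k'\ne k$. ∎

**Proof of Lemma 5.** We use Assouad's method (Tsybakov 2009). Fix $k$ and all signs except $\omega_k$, and let $P_\pm$ be the two laws of the interaction. By Property 1, a round contributes to their Kullback–Leibler divergence only if $\mathbf h_t\in V_k$. It then contributes at most
$$\frac{\eta^2}{(g/8)(3/4)}\le\frac1{2m_1^2}.$$
By the chain rule, the total divergence is at most $T\mu(V_k)/(2m_1^2)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

The vector $\mathbf h_t$ is independent of the earlier rounds, so for $\mathbf h\in Y_k$,
$$P_+(S_t\ne A\mid\mathbf h_t=\mathbf h)+P_-(S_t=A\mid\mathbf h_t=\mathbf h)\ge\tfrac12.$$
By Property 2, for uniformly random $\omega$ the expected gap given $\mathbf h_t=\mathbf h$ is at least $\eta/32$. Integrate over the disjoint sets $Y_k$ and sum over $t$. Some $\omega$ has regret at least this average. ∎

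**Proof of Theorem 2.** (a) Suppose that
$$m_1\ge m_2\ge\bar\kappa,\qquad m_1^{s+2}m_2^{q+1}\ge\bar\kappa T.\tag{6}$$
Give $\mu$ density $\bar\kappa$ on $\bigcup_kY_k$, which uses mass $c_0\bar\kappa/m_2\le1$. Spread the remaining mass uniformly outside $\bigcup_kV_k$. That region has volume at least $1/2$, so the density of $\mu$ is at most $\max\{\bar\kappa,2\}\le\kappa$.

By Property 3 and (6), $T\mu(V_k)=c_0\bar\kappa T/(Mm_2)\le m_1^2$. Lemma 5 gives
$$\mathcal R(T)=\Omega\Big(\frac{\bar\kappa T}{m_1m_2}\Big).$$
By (1) and the definitions of $a$ and $b$, both of the following choices satisfy (6):

- $m_1=m_2=\lceil1/a\rceil$, which gives $\Omega(\bar\kappa Ta^2)$;
- $m_1=\lceil1/b\rceil$ and $m_2=\lceil\bar\kappa\rceil$, which gives $\Omega(Tb)$.

(b) For uniform $\mu$, Lemma 5 applies whenever $m_1^{s+2}m_2^q\ge T$, and gives $\Omega(T/(m_1m_2))$. Take either $(m_1,m_2)=(\lceil T^{1/(s+2)}\rceil,1)$ or $m_1=m_2=\lceil T^{1/(K+2)}\rceil$. ∎

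**Proof of Theorem 3.** Use Lemma 4 in the general class with $m_1=m_2=m=\lceil T^{1/(K+2)}\rceil$. For each $k$, define an interior point $\mathbf h^k$ of $Y_k$ as follows. Place $(z_i)_{i\in A}$ at the center of cell $k$, set $qz_j=\sum_{i\in A\setminus B}z_i$, and set $h_i=\beta_i+g/4$ for all other arms. The coordinates of all these points together take at most $3Nm$ values.

Let $\mu$ choose $k$ uniformly and then a uniform point in a small ball around $\mathbf h^k$ contained in $Y_k$. Then $T\mu(V_k)=T/m^K\le m^2$, so Lemma 5 gives regret $\Omega(T/m)$, as claimed.

*The assumptions.* Give an arm with mean $y$ the context
$$\mathbf x(y)=\tfrac1{\sqrt2}\big(y,\sqrt{1-y^2},\,y,\sqrt{1-y^2}\big).$$
Then $h(\mathbf x)=\langle\boldsymbol\theta,\mathbf x\rangle$ for the unit vector $\boldsymbol\theta=(1,0,1,0)/\sqrt2$. We check the assumptions in the numbering of Atalar and Joe-Wong.

- Assumptions 1–3 ask that $h$ be Lipschitz and that $u$ be Lipschitz and monotone, which holds.
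- Assumption 4 asks for unit contexts with two equal halves and $\mathbf H\succeq0$. The former is immediate, and the latter is shown below.
- Assumption 5 bounds inner products between the means of distinct clusters, which is vacuous for one cluster. It also asks for a positive lower bound on the inner product between the means of the played and optimal clusters. This holds with the constant $g^2$.
- Assumption 6 asks that cluster means have no zero entries. Here all entries are positive.

*The norm.* The function $\rho$ of Appendix A.1 satisfies $\rho''(z)=1/(\pi\sqrt{1-z^2})$, so
$$\rho(z)=\frac1\pi+\frac z2+\sum_{n\ge1}\alpha_nz^{2n},\qquad\alpha_n>0.$$
The Schur product theorem gives $\boldsymbol\Sigma^{(l+1)}\succeq\boldsymbol\Sigma^{(l)}/2$ and $\mathbf H\succeq\boldsymbol\Sigma^{(L)}$.

Almost surely no two contexts are parallel, so the even entrywise powers of $\boldsymbol\Sigma^{(1)}$ converge to the identity. Hence $\boldsymbol\Sigma^{(2)}\succ0$ and $\mathbf H\succ0$. Moreover, $\bar{\mathbf h}\bar{\mathbf h}^\top\preceq\boldsymbol\Sigma^{(1)}\preceq2^{L-1}\mathbf H$, which is the norm bound.

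*The effective dimension.* If the balls had radius zero, $\mathbf H$ would have rank at most $3Nm$ and trace at most $TNL$. This would give
$$\widetilde d\le3Nm\,\frac{\log(1+TNL/\lambda_1)}{\log(1+TN/\lambda_1)}\le3NmL.$$
There are finitely many sequences of centers, and $\widetilde d$ is continuous in the contexts. A sufficiently small radius therefore ensures $\widetilde d\le3NmL+1$. ∎

### A.1 Theoretical Results from Other Works

**Information inequalities** (Tsybakov 2009). For probability laws $P,P'$, we have $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$. For Bernoulli laws with means $p,p'$, the divergence is at most $(p-p')^2/(p'(1-p'))$.

**The neural tangent kernel.** For unit contexts, the formulas of Cho and Saul (2009) put the matrix used by Atalar and Joe-Wong in the following form. Let
$$\rho(z)=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{\pi},$$
and let $\boldsymbol\Sigma^{(1)}=\widetilde{\mathbf H}^{(1)}$ be the Gram matrix of the $TN$ contexts. With $\rho$, $\rho'$ and the product $\circ$ applied entrywise,
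$$\boldsymbol\Sigma^{(l+1)}=\rho(\boldsymbol\Sigma^{(l)}),\qquad\widetilde{\mathbf H}^{(l+1)}=\widetilde{\mathbf H}^{(l)}\circ\rho'(\boldsymbol\Sigma^{(l)})+\boldsymbol\Sigma^{(l+1)}.$$
Then
$$\mathbf H=\frac{\widetilde{\mathbf H}^{(L)}+\boldsymbol\Sigma^{(L)}}2,\qquad\widetilde d=\frac{\log\det(\mathbf I+\mathbf H/\lambda_1)}{\log(1+TN/\lambda_1)}.$$
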